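# A Short Proof of the Prakash–Martin Conditions for Slack Matching Half-Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Prakash and Martin gave linear equations whose solvability guarantees that a system of half-buffers, under their delay assumptions, meets a target cycle time. We prove this theorem with one change of variables, one triangle inequality and one telescoping sum. Their conditions on pairs of channels are read as quantified, so they include pairs of equal channels; two examples show that the theorem is false otherwise. We also need two conventions: undirected paths may be empty, and each process meets the target on its own.**

## I. Introduction

An asynchronous system can be slower than every process in it. A ring may hold too few or too many messages, and the branches of a reconvergent fanout may stall each other. *Slack matching* inserts buffers until the system reaches a target cycle time $\tau_0$.

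Prakash and Martin [7] express slack matching of half-buffers as a mixed integer linear program on the graph of processes and channels. The method rests on Lemma 2 of their paper, which says that the cycle time is at most $\tau_0$ if the delays satisfy certain local assumptions and certain linear equations have a solution. Their Lemma 1 is the version for processes with one input and one output. We give a short proof of both, under the conventions listed in section II-C.

### A. Motivation

The equations refer to channels, while the cycle time depends on the cycles of a larger graph of signal transitions. The proof in [7] works in the larger graph. It computes eight kinds of critical path through a pipeline, some depending on the parity of its length, and it treats handshakes, rings and reconvergent fanouts separately. All other cycles are left to two inductions that are not written out.

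We instead fix the relative timing of the four transitions of each channel. A process is then described by one weight for each ordered pair of its channels, and these weights obey a triangle inequality. Hence a shortest violation of the target is a closed trail of channels. Along such a trail the equations telescope.

### B. Outline

Section II gives the model and the equations. Section III contains the argument, and section IV deduces the two results of [7]. Section V shows that the pairs of equal channels cannot be omitted. Sections VI and VII discuss prior and future work. The appendix deals with three misprinted equations of [7].

## II. Event-Rule Systems of Half-Buffers

We choose the unit of time so that $\tau_0=1$.

The *collapsed constraint graph* of a system has a vertex for each transition and an edge for each rule. A rule has a delay and an integer occurrence index offset, and it belongs to the process that assigns its target. Let $\delta$ and $\epsilon$ denote the total delay and total offset of a path. The only result we quote is Burns' formula [2] for the cycle time:

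$$\max_{\text{simple cycles } c}\ \delta(c)/\epsilon(c). \tag{1}$$

It therefore suffices to show that $\delta(c)\le\epsilon(c)$ for every simple cycle $c$.

### A. Processes

The *process graph* has a vertex for each process and an edge for each channel, directed from the sender to a different process, the receiver. The processes are the half-buffers considered in [7], each with at least one input and one output. An unconnected end of a channel may be closed by a source or sink that answers at once. We treat it as a process with one channel whose delay constants are all zero.

A channel $e$ has a *request* wire, called $ro$ by the sender and $li$ by the receiver. It also has an *acknowledge* wire, called $lo$ by the receiver and $ri$ by the sender. If $e$ has an initial communication, we call it *marked* and put $m_e=1$. Otherwise $m_e=0$.

Each process has non-negative constants $f^{pq},b^{pq},w^{pq},s^{pq},x^{pq},u^{pq}$ that bound its paths from channel $p$ to channel $q$ as in table I, which combines tables I and II of [7]. Each entry names a type of path and gives a delay bound and three offsets. These offsets apply when neither side is marked, when the output is marked, and when the input is marked. A path whose offset is larger by $k$ may have a delay larger by $k$.

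| from \ to | $lo\uparrow$ | $lo\downarrow$ | $ro\uparrow$ | $ro\downarrow$ |
|---|---|---|---|---|
| $li\uparrow$ | $\sigma_0$: $x$; 1,1,0 | $\sigma_1$: $u+\frac12$; 1,1,1 | $\rho_0$: $f$; 0,1,0 | $\rho_1$: $f+\frac12$; 1,1,1 |
| $li\downarrow$ | $\sigma_2$: $x+\frac12$; 1,1,1 | $\sigma_3$: $u$; 0,0,1 | $\rho_2$: $f+\frac12$; 0,1,1 | $\rho_3$: $f$; 0,0,1 |
| $ri\uparrow$ | $\lambda_0$: $b+\frac12$; 1,1,0 | $\lambda_1$: $b$; 0,0,0 | $\sigma_4$: $w+\frac12$; 0,1,0 | $\sigma_5$: $s$; 0,0,0 |
| $ri\downarrow$ | $\lambda_2$: $b$; 1,0,0 | $\lambda_3$: $b+\frac12$; 1,0,1 | $\sigma_6$: $w$; 0,0,0 | $\sigma_7$: $s+\frac12$; 1,0,1 |

TABLE I. Delay bounds and offsets of the paths in a process

The second and third offsets come from the first by a single rule. Starting at $li\downarrow$ or ending at $ro\uparrow$ on a marked channel each add 1. Starting at $ri\downarrow$ or ending at $lo\uparrow$ on a marked channel each subtract 1. We also apply this rule to paths between two inputs, or two outputs, of which only one is marked. This only extends the model, since the assumptions of [7] exclude such pairs (see the appendix).

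For a channel $e$, let $X_e=\max(x^{ee},u^{ee})$, taken at its receiver, and $W_e=\max(w^{ee},s^{ee})$, taken at its sender.

### B. The Equations

A *trail* is a walk in the process graph that ignores directions and repeats no channel. For channels $a$ and $e$, consider the trails that start at the receiver of $a$ and use neither $a$ nor $e$. Write $e\in\mathcal S(a)$ if $e=a$ or one of these trails ends at the sender of $e$. Write $e\in\mathcal K(a)$ if one of them ends at the receiver of $e$.

Within a process, let $n(e)=m_e/2$ for an input $e$ and $n(e)=-m_e/2$ for an output $e$. Put $\Delta_{pq}=n(q)-n(p)$.

The unknowns are real numbers $d_{io}$, $S_{ae}$ and $K_{ae}$. The following conditions are imposed for every channel $a$ and every process, where $i$ is any input, $o$ is any output, and $p,q$ are channels of that process.

$$f^{io}\le d_{io}\le \tfrac12-b^{oi},\qquad S_{aa}=0 \tag{2}$$

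$$S_{aq}=S_{ap}+d_{pq}+\Delta_{pq}\qquad p\in\mathcal S(a)\text{ an input, } q\text{ an output} \tag{3}$$

$$K_{aq}=K_{ap}-d_{qp}+\Delta_{pq}\qquad p\in\mathcal K(a)\text{ an output, } q\text{ an input} \tag{4}$$

$$K_{aq}=S_{ap}-d_{qo}+\Delta_{pq}\qquad p\in\mathcal S(a)\text{ an input, } q\text{ an input} \tag{5}$$

$$S_{aq}=K_{ap}+d_{iq}+\Delta_{pq}\qquad p\in\mathcal K(a)\text{ an output, } q\text{ an output} \tag{6}$$

These are equations (10)–(17) of [7] with three misprints corrected. Equations (13) and (17) there are the cases $q=a$ of (3) and (6). We prove the theorem for the printed equations as well.

### C. Conventions

1. *Trails may be empty.* In particular, $a\in\mathcal K(a)$. The definition in [7] asks for at least one edge. With that definition, the channel following $a$ on a ring is not in $\mathcal S(a)$, and the equations place no condition on the number of messages in the ring.
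2. *Each process meets the target on its own.* That is, $\delta(c)\le\epsilon(c)$ for every cycle $c$ made of the rules of one process. This is implicit in [7], and any system that violates it misses the target.
3. *A condition on all pairs of channels includes the pairs of equal channels.* No exception is stated in [7], and section V shows that the equal pairs are needed.

## III. Sufficient Conditions for Regular Systems

A process is *linear* if it has one input $i$ and one output $o$, and

$$f^{io}+b^{oi}\le X_i+W_o. \tag{7}$$

A process is *uniform* if there are numbers $f_o\le W_o$ for its outputs and $b_i\le X_i$ for its inputs such that:

- $f^{io}=f_o$ and $b^{oi}=b_i$ for every input $i$ and output $o$;
- $w^{pq},s^{pq}\le f_q$ for distinct outputs $p,q$;
- $x^{pq},u^{pq}\le b_q$ for distinct inputs $p,q$.

Sources and sinks are uniform. A system is *regular* if each process is linear or uniform, and each channel satisfies

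$$W_e+X_e\le\tfrac12. \tag{8}$$

Give each transition of a channel $e$ a *phase* $\varphi$:

| request $\uparrow$ | request $\downarrow$ | acknowledge $\uparrow$ | acknowledge $\downarrow$ |
|---|---|---|---|
| $1-\frac{m_e}2$ | $\frac12+\frac{m_e}2$ | $X_e+\frac{m_e}2$ | $X_e+\frac12-\frac{m_e}2$ |

The *excess* of a path from transition $v$ to transition $v'$ is $\delta-\epsilon+\varphi(v)-\varphi(v')$. When a cycle is cut into paths, their excesses sum to its value of $\delta-\epsilon$.

For channels $p,q$ of a process in a regular system, define a *weight* by $\omega(p,p)=0$ and, for $p\ne q$,

$$\omega(p,q)=\Delta_{pq}+\begin{cases} f^{pq} & p\text{ an input, }q\text{ an output},\\ b^{pq}-\frac12+X_p-X_q & p\text{ an output, }q\text{ an input},\\ b_q-X_q & p,q\text{ inputs},\\ f_q-\frac12+X_p & p,q\text{ outputs}.\end{cases} \tag{9}$$

The last two cases arise only in uniform processes.

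*Lemma 1:* Let $p,e,q$ be channels of one process in a regular system.

(a) Every path of table I from $p$ to $q$ has excess at most $\omega(p,q)$.

(b) $\omega(p,e)+\omega(e,q)\le\omega(p,q)$.

*Proof:* (a) Set aside the marks and the terms $X_e$ for the moment. The rows of table I then have phases $1,\frac12,0,\frac12$, and the columns have phases $0,\frac12,1,\frac12$. From each delay bound, subtract the first offset, add the phase of the row and subtract the phase of the column. Both upper rows become
$$(x,\ u,\ f,\ f),$$
and both lower rows become
$$(b-\tfrac12,\ b-\tfrac12,\ w-\tfrac12,\ s-\tfrac12).$$

Restoring the terms $X_e$ adds $X_p$ if $p$ is an output and subtracts $X_q$ if $q$ is an input. A mark changes both phases and offsets. By the rule below table I, the combined effect is $-n(p)$ at the start of the path and $+n(q)$ at its end.

For $p\neq q$ this gives (9), using uniformity in the last two cases. For $p=q$ the bound is $X_p-X_p=0$ on an input, and $W_p-\frac12+X_p\le0$ on an output.

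(b) The terms $\Delta$ contribute equally to both sides, so we drop them. We may assume $p\ne e\ne q$.

In a linear process this forces $p=q$. By (7) and (8), the left side is
$$f^{io}+b^{oi}-\tfrac12+X_o-X_i\le W_o+X_o-\tfrac12\le0.$$

In a uniform process, (9) has the form $\alpha(p)+\beta(q)$, where
$$\alpha(i)=0,\quad \beta(i)=b_i-X_i,\quad \alpha(o)=X_o-\tfrac12,\quad \beta(o)=f_o$$
for inputs $i$ and outputs $o$. Uniformity and (8) give $\alpha+\beta\le0$ on every channel. So the left side is at most $\alpha(p)+\beta(q)$. This equals $\omega(p,q)$ if $p\ne q$, and is at most $0$ if $p=q$. ■

*Lemma 2:* A regular system has cycle time at most $\tau_0$ if (2) and the instances of (3)–(6) with $p\ne q$ have a solution.

*Proof:* A *step* is a process together with an ordered pair $(p,q)$ of its channels. A *tour* is a cyclic sequence of steps, each starting on the channel where the previous one ends. Consecutive steps may lie in the same process. The weight of a tour is the sum of $\omega(p,q)$ over its steps.

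Suppose that some simple cycle has $\delta>\epsilon$. By convention 2, it uses rules of more than one process. Cut it wherever the process changes. The pieces are paths of table I, so lemma 1(a) gives a tour of positive weight.

Take a positive tour with as few steps as possible. It has at least two steps, because $\omega(p,p)=0$. It repeats no channel, for otherwise it would split into two shorter tours, one of them positive. No two consecutive steps lie in the same process, for otherwise lemma 1(b) would merge them. The tour is therefore a closed trail. It crosses each of its channels either *forward*, from sender to receiver, or *backward*.

We find numbers $T_e$ such that every step satisfies

$$\omega(p,q)\le T_q-T_p. \tag{10}$$

Summing (10) around the tour then gives a contradiction.

Suppose that some channel $a$ is crossed forward. Following the trail from $a$ shows that its forward channels lie in $\mathcal S(a)$ and its backward channels lie in $\mathcal K(a)$. Put
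$$T_e=\begin{cases}S_{ae}& e\text{ forward},\\ K_{ae}+\frac12-X_e& e\text{ backward}.\end{cases}$$
In a step $(p,q)$, the channel $p$ is forward exactly when it is an input, and $q$ is forward exactly when it is an output. So in the four cases of (9), equations (3)–(6) evaluate $T_q-T_p-\Delta_{pq}$ as
$$d_{pq},\qquad -d_{qp}+X_p-X_q,\qquad \tfrac12-d_{qo}-X_q,\qquad d_{iq}-\tfrac12+X_p.$$
By (2), each is at least the corresponding entry of (9). This proves (10).

If every channel is crossed backward, the trail is a ring read in reverse. Choose any channel $a$ on it. All channels of the ring lie in $\mathcal S(a)$. With $T_e=S_{ae}-X_e$, equation (3) from $q$ to $p$ gives
$$T_q-T_p-\Delta_{pq}=-d_{qp}+X_p-X_q,$$
and (10) follows from (2) as before. ■

## IV. Sufficient Conditions for Systems of Half-Buffers

We now restate the assumptions of [7] and deduce its results, under the conventions of section II-C. We begin with processes that have one input and one output.

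*Assumption 1:* Every channel satisfies (8). Every process with input $i$ and output $o$ satisfies $f^{io}+b^{oi}\le\frac12$ and
$$f^{io}+b^{oi}\le\min(x^{ii},u^{ii})+\min(w^{oo},s^{oo}).$$

*Theorem 1 (Lemma 1 of [7]):* Let every process, apart from sources and sinks, have one input and one output, and let assumption 1 hold. If (2) and (3) have a solution, the cycle time is at most $\tau_0$.

*Proof:* Assumption 1 implies (7), so the system is regular. Every closed trail is a ring, crossed entirely forward or entirely backward. For such trails, the proof of lemma 2 uses only (2) and (3). ■

Next we allow any number of inputs and outputs.

*Assumption 2:* The following hold in every process.

- (a) Assumption 1 holds for each choice of an input and an output. Moreover, $f^{io}+b^{o'i'}\le\frac12$ for all inputs $i,i'$ and outputs $o,o'$.
- (b) A $\sigma$ path from $p$ to $q$ has the same offset as a reference path of the same type, and no greater delay. The reference path runs from $q$ to $q$ for outputs, and from $p$ to $p$ for inputs.
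- (c) For all outputs $p,q$ and every input $i$, table I holds with $f^{iq}$ in place of $w^{pq}$ and $s^{pq}$. For all inputs $p,q$ and every output $o$, it holds with $b^{oq}$ in place of $x^{pq}$ and $u^{pq}$.

Parts (b) and (c) are tables III and IV of [7].

*Theorem 2 (Lemma 2 of [7]):* Let assumption 2 hold. If (2)–(6), including their instances with $p=q$, have a solution, the cycle time is at most $\tau_0$. The same is true of the equations as printed in [7].

*Proof:* We may assume that the process graph is connected. Taking $a=p=q$ in (5) and (6) gives
$$d_{io}=-K_{ii}=-K_{oo}$$
for every input $i$ and output $o$ of a process. Hence all the $d_{io}$ have a common value $\gamma$, and $0\le\gamma\le\frac12$ by (2).

By (2) and assumption 2(c), table I remains valid if every process other than a source or sink is given the constants
$$f=w=s=\gamma,\qquad b=x=u=\tfrac12-\gamma.$$
With these constants every process is uniform, and (2) and (8) hold. Lemma 2 applies.

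The appendix shows that the printed equations imply every instance of (3)–(6) used in this argument. ■

The instances with $p=q$ are restrictive, since they force a common value of $d_{io}$ on each connected system. They are unnecessary when the constants are tight.

*Corollary:* Let assumption 2 hold, with $w,s,x,u$ the least constants for which table I is valid. If (2) and the instances of (3)–(6) with $p\ne q$ have a solution, the cycle time is at most $\tau_0$.

*Proof:* Assumption 2(c) now gives $w^{pq},s^{pq}\le f^{iq}$ and $x^{pq},u^{pq}\le b^{oq}$. In particular, $W_o\le f^{io}$ and $X_i\le b^{oi}$. By assumption 2(a), both are equalities. So every process is uniform, and lemma 2 applies. ■

## V. Examples

The examples in this section justify convention 3 and are not used in the proofs. Delays and delay constants are given in units of $\tau_0/6$.

A source feeds a process $C$, which forks to $A$ and $B$. These join at $D$, which feeds $E$, which feeds a sink. No channel is marked. Each of the five processes is a precharged half-buffer (PCHB) with the rules
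$$li{\uparrow}\xrightarrow{t_1}ro{\uparrow},\qquad ro{\uparrow}\xrightarrow{t_2}lo{\uparrow},\qquad ro{\downarrow}\xrightarrow{t_3}lo{\downarrow},\qquad lo{\downarrow}\xrightarrow{t_4}ro{\uparrow}$$
and the zero-delay rules
$$ri{\downarrow}\to ro{\uparrow},\qquad lo{\uparrow}\to ro{\downarrow},\qquad ri{\uparrow}\to ro{\downarrow},\qquad li{\downarrow}\to lo{\downarrow}.$$
Each rule is present for every choice of channels. The rule $ro{\uparrow}\to lo{\uparrow}$ has offset 1, and the others have offset 0. Table II gives the delays and constants.

| Process | $t_1,t_2,t_3,t_4$ | $f$ | $b$ | $w=s$ | $x=u$ |
|---|---|---|---|---|---|
| $C$ | 0, 0, 0, 4 | 1 | 1 | 1 | 1 |
| $A$ | 1, 0, 0, 0 | 1 | 1 | 0 | 2 |
| $B$ | 0, 2, 0, 0 | 0 | 2 | 0 | 2 |
| $D$ | 1, 0, 2, 0 | 1 | 2 | 0 | 3 |
| $E$, example I | 1, 2, 0, 0 | 1 | 2 | 0 | 3 |
| $E$, example II | 0, 3, 0, 0 | 0 | 3 | 0 | 3 |

TABLE II. Delays and constants of the examples

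The internal loop of a process has offset 1 and delay $t_2+t_3+t_4\le6$. So only the shortest path of each type needs checking. In the layout of table I, these paths have delays
$$\begin{pmatrix} t_1+t_2 & t_1+t_2+t_3 & t_1 & t_1+t_2\\ t_2+t_4 & 0 & t_4 & t_2+t_4\\ t_2+t_3+t_4 & t_3 & t_3+t_4 & 0\\ t_2 & t_2+t_3 & 0 & t_2\end{pmatrix}.$$
They have the tabulated offsets, except that $\rho_3$ has offset 1. Substitution verifies table I and assumption 2(a) and (b) in both examples.

Now follow $\rho_0$ in $A$, $\rho_0$ in $D$, $\sigma_0$ in $E$, $\lambda_1$ in $D$ towards $B$, $\lambda_2$ in $B$, and $\sigma_4$ in $C$ towards $A$. This cycle has delay $1+1+3+2+2+4=13$ and offset 2. Both systems therefore have cycle time at least $\frac{13}{12}\tau_0$.

### A. Example I: Equal Channels in Assumption 2(c)

Assumption 2(c) fails only in $E$, for the $\sigma_0$ path from its input to that same input.

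Take $d=\frac16$ in every process. Let $\theta_e$ be the sum of $d$ along a directed path from the source to $e$; both branches give the same sum. Then
$$S_{ae}=\theta_e-\theta_a,\qquad K_{ae}=S_{ae}-\tfrac16$$
satisfy every instance of (2)–(6), and also the printed equations.

So theorem 2 is false if assumption 2(c) is imposed only on distinct channels. It is also false if (c) is imposed only on processes with several inputs or outputs, as the table captions in [7] might suggest. Lemma 2 remains available for such systems when their forks and joins are uniform.

### B. Example II: Equal Channels in the Equations

Here assumption 2 holds in full. Take $d=0$ in $E$ and $d=\frac16$ elsewhere. The same formulas for $S$ and $K$ satisfy (2) and every instance of (3)–(6) with $p\ne q$. So the instances with $p=q$ cannot be dropped from theorem 2 without a further hypothesis, such as that of the corollary.

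## VI. Prior Work

Williams [9] and Lines [4] studied how the throughput of a pipeline depends on the number of messages in it. Burns [2] developed event-rule systems and proved (1).

Theorems 1 and 2, the delay bounds and the equations are due to Prakash and Martin [7]. They also measure paths by $\delta-\tau_0\epsilon$, and their calculation for one reconvergent fanout is the model for our telescoping sum. Prakash's theses [5], [6] treat slack matching at greater length. Our comparison is with [7]. We have not checked the proofs in the theses, and section V makes no claim about the statements there.

Reweighting a graph by a function on its vertices is standard. It underlies periodic schedules [8], Burns' linear timing functions [2] and retiming [3]. Beerel, Lines, Davies and Kim [1] use arrival times in a marked graph to formulate slack matching. What we add is the choice of phases that collapses table I to (9), and the triangle inequality that replaces the inductions over cycles.

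## VII. Conclusions and Future Work

In a regular system, any violation of the target yields a closed trail of positive weight, and the equations rule out such a trail. Under the conventions of section II-C, this proves both results of [7]. Lemma 2 also covers regular systems that mix linear and uniform processes, with no need for a common value of $d_{io}$.

The phases used here place the rising and falling transitions of a wire half a period apart. It would be useful to find phases that give a triangle inequality for systems containing both half-buffers and full-buffers.

## Appendix

The equations printed in [7] differ from ours in three places. Equations (16) and (14) there are our (5) and (6) with $p$ and $q$ interchanged in the last two terms. Equation (15) there is our (4) with $-\Delta_{pq}$ in place of $\Delta_{pq}$.

Suppose that assumption 2 and the printed equations hold in a connected system. The instances with $p=q$ agree with ours. So $d_{io}=\gamma$ and $K_{aa}=-\gamma$ throughout, as in the proof of theorem 2.

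*Equations (5) and (6).* Each half-buffer of [7] waits for $li$ and $\neg ri$, raises $ro$, raises $lo$, and only afterwards lowers $ro$. So for inputs $p,q$ it has a $\sigma_0$ path $li^p{\uparrow}\to ro{\uparrow}\to lo^q{\uparrow}$, of offset $1-m_q$. For outputs $p,q$ it has a $\sigma_7$ path $ri^p{\downarrow}\to ro^p{\uparrow}\to lo{\uparrow}\to ro^q{\downarrow}$, of offset $1-m_p$.

Assumption 2(b) equates these offsets with $1-m_p$ and $1-m_q$ respectively. In both cases $m_p=m_q$, so $\Delta_{pq}=0$. Since $d$ is constant, interchanging $p$ and $q$ in the last two terms has no effect.

*Equation (4).* Lemma 2 uses (4) only for a step of a closed trail from an output $p$ to an input $q$. The rest of that trail shows that $q\in\mathcal S(p)$. Take $a=p$. Equation (3) from $q$ to $p$ gives $S_{pq}=\Delta_{pq}-\gamma$. Equation (5) from $q$ to $q$ then gives
$$K_{pq}=\Delta_{pq}-2\gamma.$$
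The printed form of (4) gives
$$K_{pq}=K_{pp}-\gamma-\Delta_{pq}=-\Delta_{pq}-2\gamma.$$
Hence $\Delta_{pq}=0$, and the two forms of (4) agree on this step for every $a$. This completes the proof of theorem 2.

The last calculation also shows why the printed sign must be a misprint: it forbids any message on a ring.
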